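\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\g}{\mathfrak g}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fh}{\mathfrak h}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{{\bf 1}}
\newcommand{\Gr}{G_{\rm reg}}
\newcommand{\Gs}{G_{\rm sing}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\title{\bf The Generic Cut Point of a $K-P$ sub-Riemannian Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
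A K-P problem is a minimum time problem on a connected semisimple Lie group $G$ whose controls range in the P part of a Cartan decomposition, assumed to generate the Lie algebra. The group $K$ acts on $G$ by conjugation. For compact $G$, and under assumptions on the curvature and topology of the quotient, D'Alessandro and Sheller showed that the cut locus of the identity lies in the singular part of this action. We treat all decompositions of compact or noncompact type, without these assumptions, and prove a dichotomy. If no factor of the associated symmetric space is a real or complex space form, then almost every geodesic from the identity never returns to the singular part. Its cut point, if it has one, is not conjugate and has exactly two minimizers, and the cut locus is an analytic hypersurface near it. Such points accumulate at the identity. If some factor is a space form, then a set of geodesics of positive measure loses optimality at singular conjugate points. Moreover, the cut locus can lie in the singular part only if $G$ is simply connected and all the factors are space forms. For compact $G$ we replace the curvature assumption by a condition on conjugate points which, together with simple connectivity, is necessary and sufficient.
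\end{abstract}

\section*{List of Symbols}
\noindent
$G$, $\one$, $N$ -- a connected real semisimple Lie group, its identity, its dimension\\
$\g=\cK\oplus\cP$ -- Cartan decomposition of its Lie algebra, $Z=Z_\cK+Z_\cP$\\
$B=A+P$ -- an initial covector; we always write $A:=B_\cK$ and $P:=B_\cP$\\
$\langle\cdot,\cdot\rangle$ -- Killing form, with the sign that makes it positive on $\cP$\\
$d$ -- sub-Riemannian distance\\
$E(B)=e^{-A}e^{B}$, $\gamma_B(t)=E(tB)$ -- exponential map and geodesics from $\one$\\
$K$ -- group of conjugations generated by $\cK$\\
$\Gr$, $\Gs$ -- points of minimal isotropy type for $K$, and their complement\\
$\ft_B$, $\ft_A$ -- centralizers of $B$ in $\g_\C$ and of $A$ in $\cK_\C$

\section{Introduction}

The K-P problems of Jurdjevic \cite{J} are sub-Riemannian problems on semisimple Lie groups whose geodesics are products of two exponentials. They model the time optimal control of quantum systems \cite{BCG}. Since the geodesics are explicit, the main difficulty is to find where they stop being optimal, that is, to find the {\it cut locus}. This was done for $SU(2)$, $SO(3)$ and $SL(2,\R)$ by Boscain and Rossi \cite{BR} (see also \cite{BZ}). For general compact groups, Bauer, Han and Yang \cite{BHY} recently determined the asymptotics of the distance in the directions of $\cK$.

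The group $K$ acts on every K-P problem by conjugation. Albertini and D'Alessandro \cite{AD} showed that a geodesic which passes from the regular part $\Gr$ of this action to the singular part $\Gs$ is not optimal afterwards. D'Alessandro and Sheller \cite{DS} gave a converse for compact $G$. Assuming that the minimal isotropy group is discrete, they defined a Riemannian metric on the orbit space $\Gr/K$. Their main result \cite[Theorem 4]{DS} states that if this manifold is simply connected and has nonpositive sectional curvature, then the cut locus is contained in $\Gs$. They verified these assumptions for $SU(2)$.

In this paper we determine for which K-P problems a nonnegligible set of geodesics loses optimality on $\Gs$. We allow every bracket generating decomposition of compact or noncompact type. The answer is that this happens exactly when the symmetric space has a factor which is a sphere, a complex projective space, or the noncompact dual of one of them (Theorem \ref{main}). In all other cases, almost every geodesic stays in $\Gr$ forever. If it loses optimality, as it must when $G$ is compact, it does so strictly before any conjugate point, by meeting exactly one other minimizer, to which it is not related by $K$.

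We then turn the theorem of \cite{DS} into an equivalence (Theorem \ref{criterion}). For compact $G$, the cut locus lies in $\Gs$ if and only if $G$ is simply connected and no geodesic from the identity has a conjugate point before leaving $\Gr$. This forces the symmetric space to be a product of spheres and complex projective spaces. We do not decide here whether the condition on conjugate points holds for the spheres and complex projective spaces of dimension greater than two, and we give no formula for the cut time.

Related phenomena are known in other settings. Barilari, Boscain and Gauthier \cite{BBG} showed that cut and conjugate times differ in general for step two nilpotent structures of corank two. In homogeneous Riemannian geometry, conjugate points which do not come from the isotropy group were studied by Ziller \cite{Z} and by Gonz\'alez-D\'avila and Naveira \cite{GN}.

Our proof rests on the following idea. If the exponential map collapses a hypersurface of covectors, then its fibers contain lines or ellipses, along which the spectra of $A$ and $B$ are constant. By a transcendence theorem of Ax \cite{Ax}, a certain algebraic subset of a complex torus must then have codimension at most one. An argument on root planes shows that this requires a space form factor.

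Section \ref{Back} sets up the problem and shows that the isotropy assumption of \cite{DS} always holds. Section \ref{Roots} contains the Lie algebraic lemmas which single out the space forms, and section \ref{Hyp} applies them to the exponential map. The two main theorems are proved in sections \ref{Cut} and \ref{Crit}. Section \ref{Ex} specializes them to $SU(n)$.

\section{$K-P$ problems, symmetries and geodesics}\label{Back}

\subsection{$K-P$ problems}

Let $G$ be a connected real semisimple Lie group of dimension $N$, and let $\g=\cK\oplus\cP$ with
\[
[\cK,\cK]\subseteq\cK,\qquad [\cK,\cP]\subseteq\cP,\qquad [\cP,\cP]=\cK .
\]
The last equality is the bracket generating condition. We assume that the Killing form is negative definite on $\cK$, and that on $\cP$ it is either negative definite ({\it compact type}) or positive definite ({\it noncompact type}). The form $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\g_\C$. Using matrix notation for translations, the horizontal curves are the solutions of $\dot x=U(t)x$ with $U(t)\in\cP$, and their length is $\int|U|\,dt$.

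The pair $(\g,\cK)$ is a direct sum of irreducible symmetric pairs \cite[Ch.~VIII]{H}, which we call its {\it factors}.

\begin{definition}
A factor is a {\it space form} if it is isomorphic to $(so(n+1),so(n))$ with $n\ge2$, to $(su(n+1),u(n))$ with $n\geq 1$, or to the noncompact dual of one of these.
\end{definition}

We shall use the following facts \cite[Ch.~X, \S5]{H}. Let $\ft$ be a Cartan subalgebra of $\cK$, and let $\cP_\nu\subseteq\cP_\C$ be its weight spaces. Then $\ft_\C\oplus\cP_0$ is a Cartan subalgebra of $\g_\C$, and $\dim\cP_\nu=1$ for every weight $\nu\neq0$.

\subsection{Symmetries}

Let $K$ be the group of automorphisms of $G$ generated by conjugation by the elements of $e^{\cK}$. It is compact and connected, and it acts by isometries fixing $\one$. Its action on $\cP$ is faithful, because $\cP$ generates $\g$. The {\it strata} of $G$ are the sets of points of a given isotropy type. They form a locally finite family of analytic submanifolds (cf. \cite{Br}).

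\begin{theorem}\label{iso}
The minimal isotropy group of $K$ on $G$ is trivial, and all the strata of $\Gs$ have codimension at least two. The same holds for the action of $K$ on $\g$.
\end{theorem}

\begin{proof}
Let $H$ be the isotropy group of a point and $\fh$ its Lie algebra. As $H$-modules, the tangent space at this point is $\g$ and the tangent space to the orbit is $\cK/\fh$. The slice representation is therefore
\begin{equation}\label{slice}
\fh\oplus\cP .
\end{equation}
By the slice theorem, the codimension of the stratum equals the codimension of the space of $H$-fixed vectors in (\ref{slice}). A nontrivial element of $K$ acts on $\cP$ as a nontrivial element of $SO(\cP)$. Hence this codimension is at least two unless $H$ is trivial.
\end{proof}

For the type {\bf AIII}, the first assertion is \cite[Theorem 2]{DS}.

\subsection{Geodesics}

The normal geodesics from $\one$ are the curves $\gamma_B(t)=E(tB)$, where $B=A+P\in\g$ and $E(B):=e^{-A}e^{B}$ \cite{J}, \cite{BCG}. The control of $\gamma_B$ is $e^{-t\ad A}P$ and its speed is $|P|$. The map $E$ is analytic and $K$-equivariant, and
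\begin{equation}\label{dE}
e^{A}\,dE_B(Z)\,e^{-B}=\int_0^1\big(e^{t\ad B}Z-e^{t\ad A}Z_\cK\big)\,dt .
\end{equation}
Pairing with $B$ gives the Gauss lemma
\begin{equation}\label{gauss}
\langle B,E(B)^{-1}dE_B(Z)\rangle=\langle P,Z\rangle .
\end{equation}

We call $B$ {\it minimizing} if $|P|=d(\one,E(B))$. If there is a largest $T$ such that $\gamma_B$ is minimizing on $[0,T]$, then $\gamma_B(T)$ is the {\it cut point} of $\gamma_B$. The {\it cut locus} is the set of all cut points. A time $t>0$ is {\it conjugate} if $tB$ is a critical point of $E$. We need three standard facts.

\begin{itemize}
\item[(F1)] Every point is reached from $\one$ by a minimizer. Since the structure has step two, every constant speed minimizer from $\one$ is some $\gamma_B$. If $P\ne0$, then $\gamma_B$ is minimizing for short times, locally uniformly in $B$. See \cite[Chs.~3, 4, 12]{ABB} and \cite{BCG}.

\item[(F2)] If $\gamma_B$ is minimizing on $[0,T]$ and $0<t<T$, then by analyticity it is the only minimizer to $\gamma_B(t)$. Hence a point with two minimizers is the cut point of both. Also, the isotropy group of $\gamma_B(t)$ fixes the whole curve, so a minimizer which ends in $\Gr$ lies in $\Gr$ except for its initial point. See \cite[Proposition 2.1 and Corollary 3.6]{AD}.

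\item[(F3)] Suppose that $\gamma_B$ has no abnormal subarc. Then it has a conjugate time in $(0,T)$ if and only if the second variation on $[0,T]$ has a negative direction \cite[Ch.~8]{ABB}. In that case there are shorter horizontal curves with the same endpoints, uniformly as close as we wish to $\gamma_B|_{[0,T]}$. Moreover, $\gamma_{B'}$ then has a conjugate time in $(0,T)$ for all $B'$ near $B$.
\end{itemize}

A subarc is abnormal exactly when its controls commute with a fixed nonzero element of $\cK$. By analyticity this element then fixes all of $\gamma_B$. So (F3) applies to every geodesic which meets $\Gr$. Note also that $E$ is onto by (F1). By Sard's theorem, its critical set is a proper analytic subset of $\g$.

\begin{lemma}\label{bound}
If $x=E(B)\in\Gr$, then $B$ is determined by $x$ and $P$. For any fixed norm on $\g$ we have $\|B\|\le C|P|$, with $C$ uniform for $x$ in compact subsets of $\Gr$.
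\end{lemma}

\begin{proof}
From $\Ad_xB=A+e^{-\ad A}P$ we get $A-(\Ad_xA)_\cK=(\Ad_xP)_\cK$. It suffices to show that $\zeta\mapsto\zeta-(\Ad_x\zeta)_\cK$ is injective on $\cK$, and we argue as in \cite[Lemma 3.2]{DS}. If $(\Ad_x\zeta)_\cK=\zeta$, then invariance of the Killing form gives $(\Ad_x\zeta)_\cP=0$. Thus $\zeta$ lies in the isotropy algebra of $x$, which is zero.
\end{proof}

\section{Root planes and space forms}\label{Roots}

We call $B\in\g_\C$ {\it generic} if $\ft_B$ and $\ft_A$ are Cartan subalgebras of $\g_\C$ and $\cK_\C$, and $P$ has a nonzero component in every weight space of $\ft_A$ on $\cP_\C$. The generic elements form a constructible set which contains a nonempty Zariski open cone. The weights span the dual of $\ft_A$, since $\cK$ acts faithfully on $\cP$. Hence
\begin{equation}\label{transv}
\ft_A\cap\ft_B=0\qquad\text{for generic }B .
\end{equation}

In the rest of this section $\g$ is compact. Roots and weights are written as real linear forms, so that $[a,X]=i\nu(a)X$ for $X$ of weight $\nu$. A {\it root plane} is the real part of the sum of two opposite root spaces.

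\begin{lemma}\label{L2}
Suppose that no factor is a space form. For $B$ in a dense open subset of $\g$, every root plane of $\ft_B$ in $\g$ meets $\cP$ only in $0$.
\end{lemma}

\begin{proof}
Fix a root plane $\Pi$ of a fixed Cartan subalgebra, and let $\fs\cong su(2)$ be the subalgebra it generates. The set of $h\in\Ad G$ with $h\Pi\cap\cP\ne0$ is analytic, and it is enough to show that it is proper.

Suppose it is not. The group generated by $\fs$ is transitive on the planes in $\fs$, so every plane in $h\fs$ meets $\cP$, for every $h$. Therefore $h\fs\cap\cP$ contains a plane, whose orthogonal line in $h\fs$ lies in $[\cP,\cP]=\cK$. Thus the Cartan involution $\theta$ preserves $h\fs$ and has trace $-1$ on it.

The simple ideal $\g_1$ containing $\fs$ is then $\theta$-invariant, so it is a factor $\cK_1\oplus\cP_1$. By Schur's lemma, the average over $h$ of the orthogonal projection onto $h\fs$ is $3/\dim\g_1$ times the projection onto $\g_1$. Taking the trace against $\theta$ gives
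\[
\dim\cP_1-\dim\cK_1=\tfrac13\dim\g_1 .
\]
The left side is at most the rank of $\g_1$, because a maximal abelian subspace of $\cP_1$ meets all the $K$-orbits in $\cP_1$. Hence every positive root of $\g_1$ is simple, and $\g_1=su(2)$. This factor is a space form, a contradiction.
\end{proof}

\begin{lemma}\label{L1}
Suppose that no factor is a space form. For $B$ in a dense open subset of $\g$, no root plane of $\ft_A$ in $\cK$ contains a vector $\xi\ne0$ such that
\begin{equation}\label{two}
\xi\perp\ft_B,\qquad [P,[P,\xi]]\perp\ft_A .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the pair is irreducible. Conjugating by $K$, we may also assume that $A$ lies in a fixed Cartan subalgebra $\ft$ of $\cK$. Fix a root $\alpha$ with root vector $e\in\cK_\C$. For $a\in\ft$ and for real invariant polynomials $I$ on $\g$, define complex valued polynomials on $\ft\oplus\cP$ by
\[
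\Phi_a(B):=\langle[e,P],[a,P]\rangle,\qquad \Psi_I(B):=\langle e,\nabla I(B)\rangle .
\]
Recall that $\nabla I(B)$ commutes with $B$, and that these gradients span $\ft_B$ when $B$ is a regular element of the Lie algebra. If some $\xi=ce+\bar c\bar e\ne0$ satisfies (\ref{two}), then the values of all these polynomials at $B$ lie on one real line through $0$. It is therefore enough to rule out the polynomial identities
\begin{equation}\label{ident}
F\,\overline{F'}=\overline F\,F'\qquad\text{for all }F,F'\in\{\Phi_a\}\cup\{\Psi_I\}.
\end{equation}
Assume that they hold.

\smallskip
{\it Step 1: $\ad e$ has rank two on $\cP_\C$.} Call a pair of weights $\{\nu,\nu'\}$ a {\it link} if $\langle e,[\cP_\nu,\cP_{\nu'}]\rangle\neq0$. Then $\nu+\nu'=-\alpha$, so different links are disjoint. Nonzero weights have multiplicity one. Hence $\nu\ne\nu'$, and $m_{\nu\nu'}(P):=\langle e,[P_\nu,P_{\nu'}]\rangle$ is a quadratic form of rank two. The rank of $\ad e$ on $\cP_\C$ is twice the number of links, and it is not zero. We have
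\[
\Phi_a=i\sum_{\rm links}(\nu'-\nu)(a)\,m_{\nu\nu'} .
\]
Fix $a$ for which no coefficient vanishes, and suppose that there are at least two links. Then $\Phi_a$ has rank at least four, so it is irreducible. It is not proportional to $\overline{\Phi_a}$, because the two transform by opposite nontrivial characters of $e^{\ft}$. By (\ref{ident}), $\Phi_a$ divides every $\Psi_I$.

Take $A\in\ft$ on which no root and no nonzero weight vanishes. Expand $\nabla I(A+P)=b_0+b_1+b_2+\cdots$ by degree in $P$. By the choice of $I$, the term $b_0$ can be any real element of $\ft_\C\oplus\cP_0$. From $[B,\nabla I(B)]=0$ we get
\[
[A,b_1]=[b_0,P],\qquad [A,b_2]=[b_1,P].
\]
Pair these equations with $e$. Since $\Phi_a$ divides $\Psi_I$, the linear form $\langle e,[b_0,P]\rangle$ vanishes and the quadratic form $\langle e,[b_1,P]\rangle$ is a multiple of $\Phi_a$.

The first conclusion, with $b_0\in\cP_0$, shows that no link contains the weight $0$. It follows that the two weights of a link are linearly independent. Indeed, otherwise they are nonzero integer multiples of $\alpha/2$. The representation theory of $sl(2)$ then shows that $\ad e$ is nonzero on $\cP_0$ or on $\cP_{-\alpha/2}$. This gives a link containing $0$ or a link with $\nu=\nu'$, and both have been excluded.

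Now take $b_0\in\ft$ and $P_0=0$. The linear map $b_1$ preserves weights, so $b_1=\sum_{\nu\ne0}\frac{\nu(b_0)}{\nu(A)}P_\nu$ and
\[
\langle e,[b_1,P]\rangle=\sum_{\rm links}\Big(\frac{\nu(b_0)}{\nu(A)}-\frac{\nu'(b_0)}{\nu'(A)}\Big)m_{\nu\nu'} .
\]
Comparing with $\Phi_a$, we see that the rational one-form $d\log(\nu/\nu')/(\nu'-\nu)(a)$ on $\ft$ is the same for all links. Its poles determine the two lines $\R\nu$ and $\R\nu'$, and then $\nu+\nu'=-\alpha$ determines the link. This contradiction shows that there is only one link.

\smallskip
{\it Step 2: the symmetric space has rank one.} Let $\fs\cong su(2)$ be the subalgebra of $\cK$ attached to $\alpha$, and let $S\subseteq K$ be the corresponding subgroup. By Step 1, the module $\cP':=[\fs,\cP]$ is $\R^3$ or $\C^2$. So $S$ is transitive on the spheres of $\cP'$, and it acts trivially on the orthogonal complement $\cP''$ of $\cP'$ in $\cP$.

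Take $0\ne u\in\cP'$ and a maximal abelian subspace $\fa\subseteq\cP$ containing $u$. Since $\fa$ is orthogonal to $[\fs,u]=\cP'\cap u^\perp$, the space $\fa'':=\fa\cap u^\perp$ lies in $\cP''$. As $S$ fixes $\fa''$ and $Su$ spans $\cP'$, all of $\cP'$ commutes with $\fa''$.

Suppose that $\fa''\ne0$. The restricted root system is irreducible, so there is a restricted root $\lambda$ with $\lambda(u)\ne0$ and $\lambda(v)\neq0$ for some $v\in\fa''$. Choose $0\ne X\in\cP$ with $(\ad b)^2X=-\lambda(b)^2X$ for all $b\in\fa$. Then $X$ is orthogonal to the centralizer of $v$, so $X\in\cP''$. An element of $S$ which sends $u$ to $-u$ fixes $v$ and $X$. Hence $\lambda(v+u)^2=\lambda(v-u)^2$, which is false. So $\dim\fa=1$.

\smallskip
{\it Step 3: the remaining spaces of rank one.} These are the Cayley plane and the quaternionic projective spaces $\mathbb HP^n$ with $n\ge2$. Since $\dim\cP'\le4$, at most four weights are not orthogonal to $\alpha$. For the Cayley plane the weights are $\frac12(\pm1,\pm1,\pm1,\pm1)$. At least eight of them are not orthogonal to a given root of $so(9)$, so this case is excluded.

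For $(sp(n+1),sp(1)\oplus sp(n))$ the weights are $\pm\epsilon_0\pm\epsilon_j$, $1\le j\le n$. The same count gives $\alpha=\pm2\epsilon_j$ with $j\ge1$, say $j=1$. Use quaternionic matrices with indices $0,\dots,n$, and let $\ft$ be diagonal with entries in $\R{\bf i}$. The root plane consists of the matrices whose only nonzero entry is at $(1,1)$ and lies in $\R{\bf j}+\R{\bf k}$. For unit quaternions $p,q$, let
\[
B=\begin{pmatrix}{\bf i}&-\bar p&-\bar q\\ p&0&0\\ q&0&{\bf i}\end{pmatrix}\oplus0 .
\]
The matrices $B^3$ and $B^5$ are gradients of invariant polynomials at $B$, and
\[
(B^3)_{11}=-p{\bf i}\bar p,\qquad (B^5)_{11}=5p{\bf i}\bar p+p\bar q\,{\bf i}\,q\bar p .
\]
We can choose $p$ and $q$ so that these entries are $-{\bf j}$ and $5{\bf j}+{\bf k}$. They are independent over $\R$, which contradicts (\ref{ident}).
\end{proof}

\section{The exponential map along hypersurfaces}\label{Hyp}

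We return to pairs of either type. Let $B\in\g_\C$ be generic. Let $T_B,T_A\subseteq GL(\g_\C)$ be the complex tori generated by $\ad\ft_B$ and $\ad\ft_A$, and put $r:=\dim T_B+\dim T_A$. For $Z\in(\ft_A+\ft_B)^\perp$ there are unique $Y\in\ft_B^\perp$ and $y\in\cK_\C\cap\ft_A^\perp$ with
\[
Z=[B,Y],\qquad Z_\cK=[A,y].
\]
Let $\cV_B$ be the algebraic set of pairs $(s,k)\in T_B\times T_A$ for which the linear equation
\begin{equation}\label{ker}
(s-1)Y=(k-1)y
\end{equation}
has a solution $Z\ne0$ in $(\ft_A+\ft_B)^\perp$. For $(s,k)=(e^{\ad B},e^{\ad A})$, equation (\ref{ker}) says that the right side of (\ref{dE}) vanishes.

\begin{lemma}\label{nodiv}
Suppose that no factor is a space form. There is a nonempty Zariski open cone $\Omega\subseteq\g_\C$ of generic elements such that $\dim\cV_B\le r-2$ for all $B\in\Omega$.
\end{lemma}

\begin{proof}
The generic $B$ with $\dim\cV_B\le r-2$ form a constructible cone, which depends only on the complexified pair. It suffices to show that this cone is Zariski dense. So we may assume that $\g$ is compact, that $B\in\g$ is generic and satisfies the conclusions of Lemmas \ref{L2} and \ref{L1}, and that the values of the simple roots at $B$ are independent over $\Q$. The group $s_\tau:=e^{\tau\ad B}$, $\tau\in\R$, is then Zariski dense in $T_B$. Denote by $(\cdot,\cdot)$ the invariant Hermitian product on $\g_\C$.

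Suppose that $\cV_B$ contains an irreducible hypersurface $\{f=0\}$. Write the Laurent polynomial $f$ as $\sum_\chi f_\chi(s)\chi(k)$, where $\chi$ runs over finitely many characters of $T_A$ and no $f_\chi$ is zero.

\smallskip
{\it Case 1: there are at least two characters.} Choose a homomorphism of algebraic groups $c:\C^*\to T_A$ on which the $\chi$ have distinct degrees, and on which the roots $\alpha$ of $\cK$ with $\alpha(A)>0$ have positive degree. Choose a unitary $k_0\in T_A$ such that, at every point of the circle $k_0c(S^1)$, at most one pair of opposite root characters equals $1$. This is possible because the points to be avoided have codimension two in the compact torus.

For small $\tau>0$, no $f_\chi(s_\tau)$ vanishes and $s_\tau-1$ is invertible on $\ft_B^\perp$. Therefore $f(s_\tau,k_0c(w))$ has a zero $w\in\C^*$. Put $k:=k_0c(w)$, take a solution $Z\ne0$ of (\ref{ker}), and let $\xi$ be the common value of the two sides. Then $\xi$ is nonzero, lies in $\cK_\C$, and is orthogonal to $\ft_A+\ft_B$. Normalize it to have norm one.

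We claim that $|w|=1$. Consider the real valued forms $h_B(Y):=(Y,-i[B,Y])$ and $h_A(y):=(y,-i[A,y])$. Since $\xi\in\cK_\C$,
\[
h_B(Y+\xi)-h_B(Y)=(\xi,-i[A,\xi])+2\,{\rm Re}\,(\xi,-iZ_\cK)=h_A(y+\xi)-h_A(y).
\]
The left side is zero, because $Y+\xi=s_\tau Y$. Since $y+\xi=ky$, the right side equals
\[
\sum_\alpha\alpha(A)\big(|k^\alpha|^2-1\big)\|y_\alpha\|^2 ,
\]
where $k^\alpha$ is the eigenvalue of $k$ on the root space of $\alpha$. Every coefficient has the sign of $|w|-1$, and $y\ne0$. This proves the claim.

Along a sequence $\tau\to0$ we may now assume that $k\to k_*\in k_0c(S^1)$ and $\xi\to\xi_*\ne0$. Expanding $Z=\frac{\ad B}{s_\tau-1}\xi$ in powers of $\tau$ gives
\[
Z_\cK=\frac1\tau\,\xi-\frac12[A,\xi]+\frac\tau{12}\big([A,[A,\xi]]+[P,[P,\xi]]\big)+O(\tau^2).
\]
As $Z_\cK$ and $\xi$ are orthogonal to $\ft_A$, we obtain $[P,[P,\xi_*]]\perp\ft_A$. Multiplying the equation $[A,\xi]=(k-1)Z_\cK$ by $\tau$, we obtain $k_*\xi_*=\xi_*$. By the choice of $k_0$, the vector $\xi_*$ lies in the complexification of a single root plane. Its real and imaginary parts satisfy (\ref{two}), which contradicts Lemma \ref{L1}.

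\smallskip
{\it Case 2: there is one character.} Then $\cV_B\supseteq D\times T_A$ for an irreducible hypersurface $D\subset T_B$. Taking $k=1$ in (\ref{ker}) shows that every $s\in D$ fixes a root vector. So $D$ is a component of the kernel of a root character. We can therefore choose $s\in D$ whose fixed space in $\ft_B^\perp$ is the complexification $\Pi_\C$ of a single root plane.

For $k=e^{\tau\ad A}$, take a solution $Z_\tau$ of (\ref{ker}) of norm one. Then
\[
(s-1)Y_\tau=\tau(Z_\tau)_\cK+O(\tau^2).
\]
Any limit $Z_*$ of $Z_\tau$ as $\tau\to0$ lies in $\Pi_\C$. The left side is orthogonal to $\Pi_\C$. Dividing by $\tau$ and passing to the limit gives $((Z_*)_\cK,Z_*)=0$. Hence $Z_*\in\Pi_\C\cap\cP_\C$, which contradicts Lemma \ref{L2}.
\end{proof}

We use the following theorem of Ax \cite[Theorem 3]{Ax}. {\it Let $z_1,\dots,z_m$ be holomorphic functions on a connected complex manifold, linearly independent over $\Q$ modulo constants, and let $\rho$ be the generic rank of their differentials. Then}
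\begin{equation}\label{ax}
\operatorname{trdeg}_\C\C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})\ge m+\rho .
\end{equation}
In particular, an algebraic function of one variable whose exponential is algebraic is constant.

\begin{theorem}\label{imm}
Suppose that no factor is a space form. Let $\Sigma\subset\g$ be a nonempty analytic hypersurface, not necessarily closed, which is transverse to the rays from $0$. Then $E|_\Sigma$ is an immersion at some point.
\end{theorem}

\begin{proof}
Suppose not. The cone over $\Sigma$ is open in $\g$, so $\Sigma$ meets $\Omega$. After shrinking, we may assume that $\Sigma\subset\Omega$, and that $E|_\Sigma$ is a submersion with connected fibers onto a submanifold $M\subset G$ of codimension at least two.

For $x\in M$ put $V_x:=(x^{-1}T_xM)^\perp\subseteq\g$. If $V_x\subseteq\cK$ for all $x$, then the left invariant vector fields given by $\cP$ are tangent to $M$. This is impossible because $\cP$ generates $\g$. Shrinking again, we assume that $V_x\not\subseteq\cK$ for all $x\in M$.

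\smallskip
{\it Step 1: the fibers are pieces of quadrics.} By (\ref{gauss}), the function $|P|^2/2$ is constant on the fibers, so it equals $\phi\circ E$ for a function $\phi$ on $M$. Fix $B_0\in\Sigma$ and $x=E(B_0)$. Again by (\ref{gauss}), every $B$ in the fiber over $x$ satisfies $\langle B,x^{-1}v\rangle=d\phi(v)$ for all $v\in T_xM$. The fiber is thus contained in
\[
\{B\in B_0+V_x:\ |P|=|P_0|\}.
\]
This set is the product of a sphere, possibly reduced to a point, with the vector space $V_x\cap\cK$. It is a manifold of dimension at most $\dim V_x-1$. The fiber has dimension $\dim V_x-1\ge1$, so it is open in this manifold. Hence it contains an arc of a line or of an ellipse through $B_0$.

Such an arc is parametrized by a Laurent polynomial $B(w)=A(w)+P(w)$ with $B(1)=B_0$ and $B'(1)\ne0$, where $w$ runs over the real axis or the unit circle. By analytic continuation,
\begin{equation}\label{curve}
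e^{-\ad A(w)}e^{\ad B(w)}=\Ad_x\qquad\text{for all }w\in\C^* .
\end{equation}

{\it Step 2: the spectra are constant along the arc.} Applying (\ref{curve}) to $B(w)$ gives
\[
e^{-\ad A(w)}P(w)=\Ad_xB(w)-A(w).
\]
For $w$ near $1$, the weight spaces of $\ft_{A(w)}$ in $\cP_\C$, and the eigenvalues of $\ad A(w)$ on them, are algebraic functions of $w$. Moreover $P(w)$ has a nonzero component in each weight space. So the exponentials of these eigenvalues are algebraic too, and the eigenvalues are constant. Since the weights span, $A(w)$ stays in one adjoint orbit in $\cK_\C$.

It follows that $e^{\ad A(w)}$ is a fixed polynomial in $\ad A(w)$. By (\ref{curve}), $e^{\ad B(w)}$ is algebraic, so the eigenvalues of $\ad B(w)$ are constant as well. Therefore $Z:=B'(1)$ is orthogonal to $\ft_{A_0}+\ft_{B_0}$. It is a complex multiple of a vector tangent to the fiber, so it solves (\ref{ker}) by (\ref{dE}). We have shown that
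\begin{equation}\label{inV}
(e^{\ad B},e^{\ad A})\in\cV_B\qquad\text{for all }B\in\Sigma .
\end{equation}

{\it Step 3: transcendence degrees.} Near a point of $\Sigma$, let $z_1,\dots,z_r$ be the eigenvalues of $\ad B$ on a system of simple root spaces, together with the eigenvalues of $\ad A$ for a basis of weights. They are holomorphic algebraic functions of $B$. Their differentials span $\ft_B+\ft_A$, so they are independent by (\ref{transv}).

Restrict all functions to a connected local complexification of $\Sigma$. Let $m$ be the dimension of the $\Q$-span of the $z_j$ modulo constants. Since $\Sigma$ is a hypersurface, $m\ge r-1$. If $m=r-1$, then a nonconstant algebraic function is constant on $\Sigma$, so $\Sigma$ lies in an algebraic hypersurface. In both cases the Zariski closure of $\Sigma$ has dimension at most $N+m-r$.

Let $\mathbb F$ be the field generated over $\C$ by the entries of $B$, $e^{\ad B}$ and $e^{\ad A}$ on $\Sigma$. By (\ref{inV}) and Lemma \ref{nodiv},
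\[
\operatorname{trdeg}_\C\mathbb F\le(N+m-r)+(r-2)=N+m-2 .
\]
On the other hand, the $z_j$ and $e^{z_j}$ are algebraic over $\mathbb F$. Let $\rho$ be the generic rank of the $dz_j$ on $\Sigma$. We can choose $N-1-\rho$ linear coordinates of $B$ whose differentials on $\Sigma$ are independent modulo the $dz_j$. These coordinates are algebraically independent over $\C(z,e^z)$. By (\ref{ax}),
\[
\operatorname{trdeg}_\C\mathbb F\ge(m+\rho)+(N-1-\rho)=N+m-1 .
\]
This is a contradiction.
\end{proof}

\section{Generic geodesics and the cut locus}\label{Cut}

\begin{definition}
A subset of $G$ is {\it thin} if it lies in a countable union of analytic submanifolds of codimension at least two. A {\it cleave point} is a point of $\Gr$ with exactly two minimizing covectors, neither of which is critical for $E$.
\end{definition}

We shall use the fact that a locally analytic subset of $\g$ is a countable union of connected analytic submanifolds, on each of which the restriction of $E$ has constant rank. We call these submanifolds its {\it pieces}.

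The next lemma adapts known arguments to our setting. See \cite{IT} for the corresponding picture in Riemannian geometry. The first part of the proof is the classical envelope argument of the calculus of variations; for the sub-Riemannian fact that fold points are not minimizing, see \cite{BBCN}.

\begin{lemma}\label{structure}
In every K-P problem, the cut points which are not cleave points form a thin set. Near a cleave point, the cut locus is an analytic hypersurface consisting of cleave points.
\end{lemma}

\begin{proof}
Let $X$ be the union of $\Gs$ and of the endpoints of the minimizing critical covectors. We first show that $X$ is thin. By Theorem \ref{iso}, $\Gs$ is thin. So is the image of every piece of the critical set on which the rank is at most $N-2$. Any other piece $\Sigma$ is a hypersurface on which $E$ is an immersion. We claim that no $B\in\Sigma$ with $E(B)\in\Gr$ is minimizing.

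At every point of $\Sigma$ the image of $dE$ equals $dE(T\Sigma)$. So there is a vector field $v$ tangent to $\Sigma$ with $dE_B(v(B))=dE_B(B)=\dot\gamma_B(1)$. Let $B(s)$ be its integral curve with $B(0)=B$. The curve $c(s):=E(B(s))$ is horizontal with speed $|P(s)|$, and (\ref{gauss}) gives $\frac d{ds}|P(s)|=|P(s)|$. Hence $\gamma_{B(-\epsilon)}|_{[0,1]}$ followed by $c|_{[-\epsilon,0]}$ has length $|P(0)|$. If $B$ were minimizing, this concatenation would be a minimizer. By (F1) and analyticity, it would extend $\gamma_{B(-\epsilon)}$ beyond the conjugate time $1$. This contradicts (F3) and proves the claim.

Now let $x\notin X$. By Lemma \ref{bound}, the minimizing covectors of $x$ form a compact set. This set is also discrete, so it is a finite set $\{B_1,\dots,B_l\}$. By the same bound, every minimizing covector of a nearby point is close to one of the $B_j$. Thus near $x$,
\[
\tfrac12d(\one,\cdot)^2=\min_j\phi_j ,
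\]
where $\phi_j$ is $|P|^2/2$ composed with the local inverse of $E$ at $B_j$. By (\ref{gauss}), the differential of $\phi_j$ at $x$ is given by $B_j$. By Lemma \ref{bound}, the $P_j$ are distinct points of a sphere, so any three of the $B_j$ are affinely independent.

It follows that the points near $x$ with three or more minimizers form a thin set. Countably many such neighborhoods cover $G\setminus X$. If $l=1$, then $tB_1$ is minimizing for $t$ near $1$, and $x$ is not a cut point. If $l=2$, then $x$ is a cleave point. By (F2) and the case $l=1$, the cut locus near it is the hypersurface $\{\phi_1=\phi_2\}$.
\end{proof}

\begin{theorem}\label{main}
Consider a K-P problem of compact or noncompact type on a connected semisimple Lie group $G$, as in section \ref{Back}.
\begin{itemize}
\item[(a)] Suppose that no factor is a space form. Then for almost every $B\in\g$ we have $\gamma_B(t)\in\Gr$ for all $t>0$, and the cut point of $\gamma_B$, if it exists, is a cleave point. In particular it comes strictly before any conjugate point. Moreover, for every $\epsilon>0$, there is a nonempty open set of $B$ for which the cut point exists and lies within distance $\epsilon$ of $\one$. Hence every neighborhood of $\one$ contains an analytic hypersurface of regular cut points.

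\item[(b)] Suppose that some factor is a space form. Then, for $B$ in a set of positive measure, $\gamma_B$ has a cut point which is singular, conjugate, and reached by a circle of minimizers.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $M\subset G$ be an analytic submanifold of codimension at least two. The set $E^{-1}(M)$ is locally analytic and has empty interior. If $\Sigma$ is one of its pieces, then either $\dim\Sigma\le N-2$, or $\Sigma$ is a hypersurface on which $E$ is nowhere an immersion. In the second case $\Sigma$ is everywhere tangent to the rays, by Theorem \ref{imm}. In both cases the map $(t,B)\mapsto tB$ has rank less than $N$ on $\R_{>0}\times\Sigma$, so its image has measure zero.

Therefore almost every geodesic avoids any given thin set for all $t>0$. We apply this to $\Gs$ and to the thin set of Lemma \ref{structure}. This proves the first assertion, and the statement on conjugate points follows from (F3).

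It remains to find short geodesics which are not minimizing. Let $\zeta\ne0$ be a small element of a Cartan subalgebra $\ft$ of $\cK$. If the minimizer to $e^\zeta$ were unique, it would be fixed by $e^\ft$, and its control would lie in the abelian space $\cP\cap\cP_0$. We would then have $e^\zeta=e^Y$ with $Y\in\cP$ and $|Y|\le d(\one,e^\zeta)$. For small $\zeta$ this contradicts the local injectivity of the group exponential.

So, by (F2), a minimizing covector $B_0$ of $e^\zeta$ satisfies $d(\one,E(2B_0))<2|P_0|$. For small $\zeta$, the open set $\{B:\ d(\one,E(B))<|P|<\epsilon\}$ thus contains $2B_0$. Every geodesic in this set has a cut point within distance $\epsilon$ of $\one$. The last assertion now follows from Lemma \ref{structure}.

\smallskip
(b) On a space form factor, $K$ acts by the standard representation of $SO(n)$ or $U(n)$. So $K$ contains a circle $H$, generated by some $\zeta\in\cK$, which rotates one plane of $\cP$ and fixes its orthogonal complement $\cP^H$.

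Among the points of the fixed subgroup $G^H$, choose one whose isotropy group $H'$ is minimal for inclusion. By the slice theorem, $H'$ fixes every $H$-fixed vector of the slice (\ref{slice}). In particular it fixes $\cP^H$, so $H'=H$. The stratum $M$ of type $(H)$ is therefore nonempty, and it has codimension two by (\ref{slice}). It fibers over the set of conjugates of $H$, with fiber an open subset of $G^H$.

A horizontal curve from $\one$ fixed by $H$ has its control in $\cP^H$. This space lies in the ideal $\g^H\cap\zeta^\perp$, which has codimension one in $\g^H$. The endpoints of such curves thus lie in a subgroup of measure zero in $G^H$. Consequently, for almost every $x\in M$, no minimizer to $x$ is fixed by the isotropy circle of $x$.

Let $C$ be the set of minimizing $B\in E^{-1}(M)$ such that $\gamma_B$ is not fixed by the isotropy circle of $E(B)$. For $B\in C$, the endpoint is reached by a circle of minimizers. So it is conjugate, and by (F2) it is the cut point. We must show that the cone over $C$ has positive measure.

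For almost every $x\in M$, the fiber $E^{-1}(x)$ contains a circle of points of $C$. For almost every $x$, all but countably many points of this fiber lie in pieces of $E^{-1}(M)$ which have dimension $N-1$ and are mapped submersively to $M$. By Fubini's theorem, $C$ has positive measure in one such piece $\Sigma$.

Suppose that $\Sigma$ were everywhere tangent to the rays, and take $B\in C\cap\Sigma$. Then $\gamma_B(t)\in M$ for some $t\in(0,1)$. By (F2), the isotropy circle of $\gamma_B(t)$ fixes $\gamma_B$, so it is also the isotropy circle of $E(B)$. This contradicts $B\in C$. By analyticity, $\Sigma$ is transverse to the rays almost everywhere, and the cone over $C\cap\Sigma$ has positive measure.
\end{proof}

\section{When the cut locus lies in the singular part}\label{Crit}

Let $\cD$ be the set of $B\in\g$ such that $\gamma_B(t)\in\Gr$ for all $0<t\le1$. The following condition says that no geodesic from $\one$ has a conjugate point before it leaves the regular part:
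\begin{equation}\label{NC}
E\text{ has no critical point in }\cD .
\end{equation}

\begin{theorem}\label{criterion}
Consider a K-P problem as in section \ref{Back}.
\begin{itemize}
\item[(a)] If the cut locus is contained in $\Gs$, then $G$ is simply connected, every factor is a space form, and (\ref{NC}) holds.
\item[(b)] If $G$ is compact, then the cut locus is contained in $\Gs$ if and only if $G$ is simply connected and (\ref{NC}) holds. In that case $E:\cD\to\Gr$ is a diffeomorphism.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By (F2) and Lemma \ref{bound}, every regular point has a unique minimizing covector, which depends continuously on the point. Contracting along minimizers shows that the inclusion $\Gr\to G$ is null homotopic. By Theorem \ref{iso} it is onto on fundamental groups, so $G$ is simply connected.

Thus $G$ is the sub-Riemannian product of the groups of its factors, and $\Gr$ is the product of their regular parts. If some factor were not a space form, it would have a cleave point by Theorem \ref{main}. Together with regular points of the other factors, this would give a regular point of $G$ with two minimizers, which is impossible.

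Finally, if $B\in\cD$ were critical, then by (F3) the geodesic $\gamma_B$ would have a cut point at a time $t\le1$. This point would be regular.

\smallskip
(b) Only sufficiency remains. Let $G$ be compact and simply connected, and assume (\ref{NC}).

{\it Step 1: every factor is a space form.} Otherwise write $G=G_1\times G_2$, where $G_1$ is the group of a factor which is not a space form. Choose a generic covector $B$ of $G_1$ whose endpoint is regular. The functions $z_j$ in the proof of Theorem \ref{imm} are imaginary and have independent differentials. So after a small perturbation we may assume that they all take values in $i\Q$ at $B$. Then $\gamma_B(T)=\one$ for some $T>0$. This time is conjugate, since $E$ is constant on the $K$-orbit of $TB$.

By (F3), all nearby geodesics of $G_1$ have a conjugate time. By Theorem \ref{main}, one of them stays in the regular part. Pair it with a minimizer of $G_2$ which reaches a regular point at that conjugate time. The resulting geodesic violates (\ref{NC}).

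\smallskip
{\it Step 2: singular points have isotropy of positive dimension.} Let $k\in K$ be nontrivial and fix $x$. The fixed group $G^k$ is connected, since centralizers of elements in a compact simply connected Lie group are connected \cite{Bo}. The space
\[
\mathfrak c:=\{\zeta\in\cK:\ k\zeta=\zeta,\ [\zeta,\cP^k]=0\}
\]
is an ideal of its Lie algebra. By Step 1, $K$ is a product of groups $SO(n)$ and $U(n)$ in their standard representations. So $k$ rotates nontrivially some plane, or complex line, of a factor. The generator of the rotations of this plane is a nonzero element of $\mathfrak c$. A maximal torus of $G^k$ through $x$ therefore has a Lie algebra which meets $\mathfrak c$ nontrivially. This proves the assertion.

By (\ref{slice}), the isotropy group on a stratum of codimension two is then a circle, acting in the standard way on the normal plane. A small loop around such a stratum is thus of the form $k(s)x$, for a loop $k(s)$ in $K$. Since $G$ is simply connected, these loops normally generate $\pi_1(\Gr)$.

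\smallskip
{\it Step 3: $\cD$ is open and connected.} Let $\g_{\rm reg}$ be the set of $B$ with trivial isotropy. It contains $\cD$, and it is open and connected by Theorem \ref{iso}. Take $B\in\g_{\rm reg}$, so that $P\ne0$. By (F1) and (F2), for small $t>0$, locally uniformly in $B$, the isotropy group of $\gamma_B(t)$ is the group $H$ which fixes all the vectors $(\ad A)^jP$.

The Lie algebra $\fh$ of $H$ is normalized by $A$, so the component of $A$ orthogonal to $\fh$ commutes with $\fh$. If $\fh\ne0$, it follows that some nonzero element of $\fh$ commutes with $A$, and hence with $B$. So $\fh=0$, and $H$ is trivial by Step 2. Thus $tB\in\cD$ for small $t>0$, locally uniformly in $B\in\g_{\rm reg}$. This shows that $\cD$ is open. It also shows that every path in $\g_{\rm reg}$ can be scaled into $\cD$, so $\cD$ is connected.

\smallskip
{\it Step 4: $E:\cD\to\Gr$ is a covering.} It is a local diffeomorphism by (\ref{NC}), so it suffices to lift smooth paths. Let $x(s)$ be a smooth path in $\Gr$ defined on $[0,s_0]$, with a lift $B(s)\in\cD$ on $[0,s_0)$. By (\ref{gauss}) and Lemma \ref{bound}, the derivative of $|P(s)|$ is bounded. Hence $B(s)$ is bounded, and it has an accumulation point $B_*$ as $s\to s_0$, with $E(B_*)=x(s_0)\in\Gr$.

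Suppose that $\gamma_{B_*}(t)$ is singular for some $t\in(0,1)$. By Step 2 its isotropy group has positive dimension, while that of $B_*$ is trivial. So $t$ is conjugate. By (F3), some $\gamma_{B(s)}$ then has a conjugate time in $(0,1)$, which contradicts (\ref{NC}). Therefore $B_*\in\cD$, and the lift extends.

\smallskip
The covering is $K$-equivariant, so all lifts of the loops of Step 2 are closed. Its monodromy is therefore trivial, and by Step 3 it is a diffeomorphism. By (F2), the minimizing covectors of regular points lie in $\cD$. So every $B\in\cD$ is minimizing. Since $\cD$ is open, no regular point is a cut point.
\end{proof}

\begin{remark}\label{DSrem}
Theorem \ref{criterion}(b) contains \cite[Theorem 4]{DS}. Suppose first that $\Gr/K$ is simply connected. Then every loop in $\Gr$ is homotopic to a loop $k(s)x$, which contracts in $G$ when $x$ is moved to $\one$. So $G$ is simply connected.

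Suppose next that the quotient metric of \cite{DS} has nonpositive sectional curvature. We show that (\ref{NC}) holds. The projection preserves the length of horizontal curves, curves in the quotient lift horizontally, and $d(\one,\cdot)$ is $K$-invariant. Hence, for $B\in\cD$, the curve $\gamma_B$ projects to a Riemannian geodesic for small $t>0$. By analyticity it does so for as long as it stays in $\Gr$.

If $B$ were critical, consider the arc $\gamma_B|_{[\epsilon,1+2\epsilon]}$, which lies in $\Gr$ for small $\epsilon>0$. It is the image of $\gamma_B|_{[0,1+\epsilon]}$ under the isometry $x\mapsto e^{-\epsilon A}xe^{\epsilon B}$. By (F3) it has shorter competitors arbitrarily close to it, and so does its projection. This is impossible for a Riemannian geodesic without conjugate points. Completeness of the quotient is not needed in this argument.
\end{remark}

\section{Example: $K-P$ problems on $SU(n)$}\label{Ex}

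The K-P problems on $SU(n)$ describe the control of $n$-level quantum systems. There are three types of decomposition \cite{H}:
\begin{itemize}
\item {\bf AI}, with $\cK=so(n)$. It is a space form only for $n=2$.
\item {\bf AII}, with $n=2m\geq4$ and $\cK=sp(m)$. It is a space form only for $m=2$.
\item {\bf AIII}, with $\cK$ block diagonal with blocks of sizes $q\le n-q$. It is a space form only for $q=1$.
\end{itemize}
In all the other cases the symmetric space has rank at least two, and Theorem \ref{main}(a) applies. Since $SU(n)$ is compact, every nonconstant geodesic has a cut point. So almost every extremal loses time optimality at a regular point, strictly before its first conjugate time. That point is reached by exactly two optimal controls, and no element of $K$ takes one to the other.

In particular, the conclusion of \cite[Theorem 4]{DS} fails for every {\bf AIII} problem with $q\ge2$, in every neighborhood of the identity. By Theorem \ref{criterion}(b) and Remark \ref{DSrem}, the quotient metric of each of these problems has positive sectional curvature somewhere. Among the problems on $SU(n)$, the smallest with this behavior is the {\bf AI} problem on $SU(3)$, a three level system driven by real symmetric traceless Hamiltonians.

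\end{document}
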